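\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{original}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\seg}[1]{\hat\Theta_{#1}^{(\mathrm{seg})}}
\newcommand{\opt}[1]{\hat\Theta_{#1}^{\ast}}

\title{Efficiency of Segment-Based ETA Prediction: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A navigation service can compute an estimated time of arrival (ETA) by averaging past travel times on each road segment and adding the averages along the route. Yan, Johndrow, Woodard and Sun proved that such segment-based predictors come within a logarithmic factor of the optimal risk, on large grid networks and for a particular family of trip distributions. We give an elementary proof, about one page long, that also removes the logarithm. The correlated noise is compared with white noise from above and from below, which shows that both risks have the order of the same sum of reciprocal traversal counts. The comparison holds for every road network, every set of historical trips and every route to be predicted.
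\end{abstract}

\section{Introduction}\label{sec:intro}

Navigation, ride-sharing and delivery services learn travel times from the recorded trips of their users. A basic design decision is the spatial unit at which to learn. \emph{Segment-based} methods estimate a time for each short piece of road, or each small group of pieces, and sum the estimates \citep{zliobaite,derrow}. \emph{Route-based} methods work with the total durations of past trips that resemble the new one \citep{wang}. Treating the segments separately is cheap and uses many trips, but it ignores the correlation between segments. One would like to know how much accuracy this costs.

\citet{yan} gave an answer. Their main theorem states that, on a $p\times p$ grid with suitably dispersed trips and Gaussian travel times, simple segment-based estimators have risk at most $\mathcal O(\log p)$ times that of the best estimator.\footnote{This is their Theorem~4. All numbered references to their paper follow the arXiv version of December 2023.} Their proof bounds the two risks separately, after averaging over random routes. The upper bound uses a Chernoff inequality and negative moments of binomial variables. The lower bound uses a multivariate van Trees inequality \citep{gill}, extended to priors of unbounded support. Matching the two takes a series of estimates on the grid, concerning ratios of gamma functions, squared traversal probabilities and conditional inverse moments of the route length. We know of no other proof. Recent work on learning path costs from edge data, such as \citet{matsypura}, addresses different questions.

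This paper gives a proof that needs none of those tools, because it compares the two risks before averaging over the routes.

\medskip
\noindent\textbf{Framework.} We keep the model of \citet{yan}. Each segment has an unknown mean travel time, drawn from a population distribution. A trip reveals a noisy travel time for every segment it uses, and the noise may be correlated within the trip. The target is the mean travel time of a new route, and the loss is squared error.

\medskip
\noindent\textbf{Analysis and Results.} The hypotheses of \citet{yan} confine the eigenvalues of the noise covariance to a fixed interval $[a,b]$ with $a>0$. Replacing the noise by white noise of variance $b$ cannot lower the risk of a segment-based estimator, since that estimator is affine in the data. Replacing it by white noise of variance $a$ cannot raise the optimal risk, since the original noise is recovered by adding an independent Gaussian vector. With white noise, the problem splits into one scalar problem per segment. Hence, on a route $y$, both risks are within constant factors of
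\[
\sum_{s\in y}\frac1{1+N_s},
\]
where $N_s$ counts the past traversals of segment $s$. Their ratio is bounded whatever the counts are, so the distribution of the counts never has to be studied. This proves the theorem with $\mathcal O(1)$ in place of $\mathcal O(\log p)$, and without its conditions on the network, the trip distribution and the sample size.

Both comparisons are classical devices. \citet{magness} compared least squares with the best linear unbiased estimator through the spectrum of the noise correlation matrix, and \citet{wiens} uses the fact that a multiple of the identity is a least favorable covariance. That added independent noise cannot make an experiment more informative goes back to \citet{blackwell}; see \citet{hansen} for linear normal experiments and \citet{johnstone} for covariance comparison in Gaussian estimation. Sums of reciprocal counts also appear in the confidence bounds of combinatorial semi-bandit algorithms \citep{combes,degenne}. Our contribution is to notice that these devices, applied with the routes held fixed, give the whole theorem in a stronger form.

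\medskip
Section~\ref{sec:finite} describes the model and states the comparison for fixed routes. Section~\ref{sec:asymptotic} deduces the asymptotic theorem, and Section~\ref{sec:conclusion} discusses the limits of the method. Appendix~\ref{apx:additional} records the exact order of the optimal risk on the grid, a by-product that the main proof does not use. Appendix~\ref{apx:proofs} contains the proofs, none of which invokes a result of \citet{yan}.

\section{Model and Finite Sample Analysis}\label{sec:finite}

Let $\mathcal S$ be the finite set of segments of a road network. A route uses each segment at most once, and we identify it with a subset of $\mathcal S$. Throughout this section, the historical routes $y_{[N]}=(y_1,\dots,y_N)$ and the new route $y$ are fixed. We write $|y|$ for the number of segments in $y$, and $N_s=|\{n:s\in y_n\}|$.

\subsection{Generative Process}

In the model of \citet{yan}, the effect of observed features on travel time is additive and known. Subtracting it leaves the adjusted travel times
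\[
T'_{n,s}=\theta_s+\varepsilon_{n,s},\qquad 1\le n\le N,\quad s\in y_n.
\]
Let $\Sigma=[\sigma_{s,t}]_{s,t\in\mathcal S}$ be a covariance matrix, and let $\Sigma[y_n]$ be its principal submatrix indexed by $y_n$.

\begin{assumption}\label{as:model}
The segment effects and the errors satisfy the following conditions.
\begin{enumerate}
\item The coordinates of $\theta=(\theta_s)_{s\in\mathcal S}$ are i.i.d.\ with mean $\mu$ and variance $\tau^2>0$.
\item The vector $\varepsilon_n=(\varepsilon_{n,s})_{s\in y_n}$ has mean zero and covariance $\Sigma[y_n]$.
\item The vectors $\theta,\varepsilon_1,\dots,\varepsilon_N$ are independent.
\end{enumerate}
\end{assumption}

These are Assumptions 1--3 of \citet{yan}, together with the independence of $\theta$ from the errors, which they state in the proof of their Theorem~1. We speak of the \emph{Gaussian case} when $(\theta,\varepsilon_1,\dots,\varepsilon_N)$ is jointly Gaussian.

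\subsection{Travel Time Estimators}

An estimator $\hat\Theta_y$ of $\Theta_y=\sum_{s\in y}\theta_s$ is any measurable function of the routes and the adjusted travel times. It may depend on $\mu$, $\tau^2$ and $\Sigma$. Its \emph{integrated risk} is
\[
R\big(\hat\Theta_y\mid y_{[N]}\big)=\E\big[(\hat\Theta_y-\Theta_y)^2\big],
\]
where we average over both $\theta$ and the errors. The \emph{optimal estimator} $\opt y$ is the minimizer of this risk, namely the posterior mean of $\Theta_y$. We will not need a formula for it.

\begin{definition}[\textsc{Segment-Based Estimator}]\label{def:seg}
Given functions $\phi_s:\mathbb Z_{\ge0}\to\mathbb R$ with $\phi_s(0)=0$, and reading $0/0$ as $0$, put
\[
\seg y=\sum_{s\in y}\bigg((1-\phi_s(N_s))\,\mu+\phi_s(N_s)\,\frac{\sum_{n:s\in y_n}T'_{n,s}}{N_s}\bigg).
\]
We call this estimator \emph{$K$-regular} if $|1-\phi_s(m)|\le K/\sqrt m$ for all $s$ and all $m\ge1$.
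\end{definition}

Regularity is the condition $\phi_s(N_s)=1-\mathcal O(1/\sqrt{N_s})$ of \citet{yan}, with a name for the implied constant. As in their proof, this constant is common to all segments and network sizes. The shrinkage weights $m/(m+\lambda)$ satisfy it with $K=\sqrt\lambda/2$, and the threshold weights $\mathbf 1\{m\ge m_0\}$, for $m_0\ge1$, satisfy it with $K=\sqrt{m_0}$.

Our first result shows that the single quantity
\[
H_y=\sum_{s\in y}\frac1{1+N_s}
\]
governs both the segment-based risk and the optimal risk. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite.

\begin{theorem}[\textsc{Finite Sample Comparison}]\label{thm:finite}
Let Assumption~\ref{as:model} hold, and suppose that $aI\preceq\Sigma\preceq bI$ with $a>0$. Put $c=\min\{a,\tau^2\}$ and $C=2(1+K)^2(\tau^2+b)$. For all routes $y_{[N]}$ and $y$:
\begin{enumerate}
\item Every $K$-regular segment-based estimator satisfies $R\big(\seg y\mid y_{[N]}\big)\le C H_y$.
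\item In the Gaussian case, every estimator satisfies $R\big(\hat\Theta_y\mid y_{[N]}\big)\ge cH_y$.
\end{enumerate}
\end{theorem}

The optimal estimator may exploit correlations of either sign, and observations from anywhere in the network. By Theorem~\ref{thm:finite}, this reduces the risk by a factor of at most $C/c$. For specific weights, the same proof gives better constants.

\begin{example}
The main experiments of \citet[Section~3.2]{yan} use $\tau^2=1/2$, $\phi_s(m)=m/(m+1)$ and $\Sigma=I+e^{-\mathcal L}$, where $\mathcal L$ is a normalized graph Laplacian. Since $\mathcal L$ is positive semidefinite, we may take $a=1$ and $b=2$. A segment with $m$ traversals contributes $(2m+1/2)/(m+1)^2$ to the upper bound \eqref{eq:upper} in the proof, and $1/(m+2)$ to the lower bound \eqref{eq:lower}. The quotient is
\[
\frac{(2m+1/2)(m+2)}{(m+1)^2}=\frac{49}{24}-\frac{(m-5)^2}{24(m+1)^2}.
\]
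In the Gaussian case, the risk of this estimator is therefore less than $2.05$ times the optimal risk, for every network and every choice of routes.
\end{example}

\section{Asymptotic Analysis}\label{sec:asymptotic}

Now consider a sequence of networks with segment sets $\mathcal S_p$ and covariance matrices $\Sigma_p$, for $p\ge1$. The number of trips $N$ may depend on $p$, while $\tau^2$ and $K$ are fixed.

\begin{assumption}\label{as:asymptotic}
The routes and covariances satisfy the following conditions.
\begin{enumerate}
\item The $N$ historical routes and the new route $Y_p$ are independent draws from a distribution $\mu_p$. The model of Section~\ref{sec:finite} holds conditionally on these routes.
\item There are constants $a,b>0$, independent of $p$, such that every absolute row sum of $\Sigma_p$ is at most $b$, and every absolute row sum of $\Sigma_p^{-1}$ is at most $1/a$.
\end{enumerate}
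\end{assumption}

This is Assumption~4 of \citet{yan} with its two $\mathcal O(1)$ bounds named. We omit their further lower bound on the variance of a route, which we do not use. The risk $R(\hat\Theta_{Y_p})=\E[(\hat\Theta_{Y_p}-\Theta_{Y_p})^2]$ now averages over the routes as well.

\subsection{Grid Networks}

The \emph{grid model} of \citet{yan} has vertex set $\{0,\dots,p\}^2$, with a segment in each direction between adjacent vertices. Fix $\alpha>0$. A trip has origin $(X_1,X_1')$ and destination $(X_2,X_2')$, and these four coordinates are independent copies of a symmetric beta-binomial variable $X$:
\begin{equation}\label{eq:mixture}
U\sim\mathrm{Beta}(\alpha,\alpha),\qquad X\mid U\sim\mathrm{Binomial}(p,U).
\end{equation}
The route is chosen uniformly among the shortest paths with the fewest turns. Equivalently, a fair coin decides whether the horizontal or the vertical leg comes first. If the two endpoints coincide, one may either keep the empty route or redraw the trip. Our results hold under both conventions.

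We can now state the theorem that we set out to prove.

\begin{original}[{\citealp[Theorem~4]{yan}}]
Consider the grid model in the Gaussian case, under Assumptions~\ref{as:model} and~\ref{as:asymptotic}, with $1/2\le\alpha\le1$. If $N/p\to\infty$, every $K$-regular segment-based estimator has $R(\seg{Y_p})/R(\opt{Y_p})=\mathcal O(\log p)$. If $N=\mathcal O(p)$, every estimator has $\liminf_{p\to\infty}R(\hat\Theta_{Y_p})>0$.
\end{original}

Its two assertions are contained in the two parts of the following result.

\begin{theorem}[\textsc{Optimality up to a Constant}]\label{thm:main}
Consider the Gaussian case under Assumptions~\ref{as:model} and~\ref{as:asymptotic}, and let $c$ and $C$ be as in Theorem~\ref{thm:finite}.
\begin{enumerate}
\item For any networks, any route distributions, and all $p$ and $N$, every $K$-regular segment-based estimator satisfies
\[
R\big(\seg{Y_p}\big)\le\frac Cc\,R\big(\opt{Y_p}\big).
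\]
\item In the grid model with any $\alpha>0$, every estimator satisfies
\[
R\big(\hat\Theta_{Y_p}\big)\ge\frac{c}{2\alpha+1}\cdot\frac p{N+1}.
\]
In particular, $\liminf_{p\to\infty}R(\hat\Theta_{Y_p})>0$ when $N=\mathcal O(p)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The simulations of \citet{yan} suggested that near-optimality persists at $\alpha=0.3$ and $\alpha=3$, outside the range of their theorem. Part~1 confirms this.
\end{remark}

\begin{remark}
To see why the grid estimates disappear, take $\Sigma=aI$ and write $J_s=1/\tau^2+N_s/a$. The van Trees bound of \citet[Lemma~1]{yan} then reads $|y|^2/\sum_{s\in y}J_s$, whereas our bound \eqref{eq:lower} is the exact optimal risk $\sum_{s\in y}1/J_s$. The former can be much smaller when the counts vary along the route, so using it requires information about how evenly the trips cover the network. Their averaging of it also brings in $\E[|Y_p|^{-2}\mid s\in Y_p]$, which is where the logarithm enters. The latter matches the upper bound segment by segment.
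\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

Segment-based prediction is nearly optimal in this model because the noise covariance has its spectrum bounded away from zero and infinity. The network and the trip distribution determine how large the risk is, but the bound on the ratio of risks does not depend on them.

Normality is used only in the lower bound. Without it, that bound still holds for all estimators that are affine in the travel times, because their risk depends only on first and second moments. The spectral condition is a more serious limitation. For example, a driver effect shared by all segments of a trip makes $b$ grow with the size of the network, and our bound on the ratio is then no longer uniform.

\begin{thebibliography}{99}

\bibitem[Blackwell(1953)]{blackwell}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24(2):265--272, 1953.

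\bibitem[Chao and Strawderman(1972)]{chao}
M.~T. Chao and W.~E. Strawderman. Negative moments of positive random variables. \emph{Journal of the American Statistical Association}, 67(338):429--431, 1972.

\bibitem[Combes et~al.(2015)]{combes}
R.~Combes, M.~S. Talebi, A.~Prouti\`ere, and M.~Lelarge. Combinatorial bandits revisited. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Degenne and Perchet(2016)]{degenne}
R.~Degenne and V.~Perchet. Combinatorial semi-bandit with known covariance. In \emph{Advances in Neural Information Processing Systems}, 2016. arXiv:1612.01859.

\bibitem[Derrow-Pinion et~al.(2021)]{derrow}
A.~Derrow-Pinion et~al. ETA prediction with graph neural networks in Google Maps. In \emph{Proceedings of the ACM International Conference on Information and Knowledge Management}, 2021.

\bibitem[Gill and Levit(1995)]{gill}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1(1--2):59--79, 1995.

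\bibitem[Hansen and Torgersen(1974)]{hansen}
O.~H. Hansen and E.~N. Torgersen. Comparison of linear normal experiments. \emph{Annals of Statistics}, 2(2):367--373, 1974.

\bibitem[Johnstone(2019)]{johnstone}
I.~M. Johnstone. \emph{Gaussian Estimation: Sequence and Wavelet Models}. Book draft, 2019.

\bibitem[Magness and McGuire(1962)]{magness}
T.~A. Magness and J.~B. McGuire. Comparison of least squares and minimum variance estimates of regression parameters. \emph{Annals of Mathematical Statistics}, 33(2):462--470, 1962.

\bibitem[Matsypura et~al.(2026)]{matsypura}
D.~Matsypura, Y.~Pan, and H.~Wang. Learning shortest paths when data is scarce. arXiv:2601.03629, 2026.

\bibitem[Wang et~al.(2015)]{wang}
H.~Wang, Z.~Li, Y.-H. Kuo, and D.~Kifer. A simple baseline for travel time estimation using large-scale trip data. arXiv:1512.08580, 2015.

\bibitem[Wiens(2024)]{wiens}
D.~P. Wiens. On the minimax robustness against correlation and heteroscedasticity of ordinary least squares among generalized least squares estimators of regression. Preprint, University of Alberta, 2024.

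\bibitem[Yan et~al.(2024)]{yan}
C.~Yan, J.~Johndrow, D.~Woodard, and Y.~Sun. Efficiency of ETA prediction. \emph{SIAM Journal on Mathematics of Data Science}, 6(2):227--253, 2024. arXiv:2112.09993.

\bibitem[Zliobaite and Khokhlov(2015)]{zliobaite}
I.~Zliobaite and M.~Khokhlov. Optimal estimates for short horizon travel time prediction in urban areas. arXiv:1507.08444, 2015.

\end{thebibliography}

\newpage
\appendix
\noindent\textbf{\huge Appendix}

\section{Additional Technical Results}\label{apx:additional}

Theorem~\ref{thm:finite} reduces questions about the order of the risk to the computation of $\E[H_{Y_p}]$. On the grid, this computation is short.

\begin{proposition}[\textsc{Optimal Rate on the Grid}]\label{prop:rate}
Consider the grid model with $0<\alpha\le1$ under the hypotheses of Theorem~\ref{thm:main}. Put $d=1/B(\alpha,\alpha)$, where $B$ is the beta function. For all $p$ and $N$, and every $K$-regular segment-based estimator,
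\[
\frac{cd^3}6\cdot\frac{p^2}{p+N}\le R\big(\opt{Y_p}\big)\le R\big(\seg{Y_p}\big)\le10C\cdot\frac{p^2}{p+N}.
\]
\end{proposition}

The upper bound $\mathcal O(p^2/N)$ is due to \citet[Theorem~3]{yan}. The matching lower bound shows that the optimal risk tends to zero if and only if $N/p^2\to\infty$.

\section{Proofs}\label{apx:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Restricting quadratic forms to vectors supported on $y_n$ gives $aI\preceq\Sigma[y_n]\preceq bI$ for each $n$.

\smallskip
\noindent\emph{Part 1.} Abbreviate $\phi_s=\phi_s(N_s)$, and put $w_s=\phi_s/N_s$, with $w_s=0$ if $N_s=0$. Grouping the errors by trip,
\[
\seg y-\Theta_y=\sum_{s\in y}(1-\phi_s)(\mu-\theta_s)+\sum_{n=1}^N\bigg(\sum_{s\in y\cap y_n}w_s\varepsilon_{n,s}\bigg).
\]
The first sum and the $N$ sums in parentheses are independent and have mean zero. The $n$th of the latter has variance at most $b\sum_{s\in y\cap y_n}w_s^2$. Since segment $s$ lies on $N_s$ trips,
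\begin{equation}\label{eq:upper}
R\big(\seg y\mid y_{[N]}\big)\le\sum_{s\in y}\Big(\tau^2(1-\phi_s)^2+bN_sw_s^2\Big).
\end{equation}
If $N_s=0$, the summand is $\tau^2\le C$. If $N_s\ge1$, then $|\phi_s|\le1+K$, and the summand is at most
\[
\frac{\tau^2K^2+b(1+K)^2}{N_s}\le\frac C{2N_s}\le\frac C{1+N_s}.
\]
Summing over $s\in y$ gives the bound $CH_y$.

\smallskip
\noindent\emph{Part 2.} The risk depends only on the joint law of $\theta$ and the errors. We may therefore construct the errors as
\[
\varepsilon_n=\xi_n+\eta_n,\qquad\xi_n\sim\mathcal N(0,aI),\qquad\eta_n\sim\mathcal N\big(0,\Sigma[y_n]-aI\big),
\]
where $\theta$ and all the $\xi_n$ and $\eta_n$ are independent, and $\eta_n$ may be degenerate. Put $Z_{n,s}=\theta_s+\xi_{n,s}$. Since $T'_{n,s}=Z_{n,s}+\eta_{n,s}$, every estimator is a function of $(Z,\eta)$. Conditional expectation minimizes mean squared error, and $\eta$ is independent of $(\theta,Z)$, so
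\[
R\big(\hat\Theta_y\mid y_{[N]}\big)\ge\E\big[\var(\Theta_y\mid Z,\eta)\big]=\E\big[\var(\Theta_y\mid Z)\big].
\]
By Bayes' rule, the density of $\theta$ given $Z$ is proportional to
\[
\prod_{s\in\mathcal S}\exp\bigg(-\frac{(\theta_s-\mu)^2}{2\tau^2}-\sum_{n:s\in y_n}\frac{(Z_{n,s}-\theta_s)^2}{2a}\bigg).
\]
Thus, given $Z$, the $\theta_s$ are independent normal variables with variances $(1/\tau^2+N_s/a)^{-1}$. Hence
\begin{equation}\label{eq:lower}
R\big(\hat\Theta_y\mid y_{[N]}\big)\ge\sum_{s\in y}\frac1{1/\tau^2+N_s/a}.
\end{equation}
The right side is at least $cH_y$, because $1/\tau^2$ and $1/a$ are both at most $1/c$.
\end{proof}

\medskip

\begin{proof}[Proof of Theorem~\ref{thm:main}]
No eigenvalue of a matrix exceeds its largest absolute row sum in modulus, as one sees from a coordinate of largest modulus in an eigenvector. Applying this to the positive definite matrices $\Sigma_p$ and $\Sigma_p^{-1}$ gives $aI\preceq\Sigma_p\preceq bI$. So Theorem~\ref{thm:finite} applies to each realization of the routes. Averaging over the routes, we get
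\begin{equation}\label{eq:average}
R\big(\seg{Y_p}\big)\le C\,\E[H_{Y_p}]\qquad\text{and}\qquad R\big(\hat\Theta_{Y_p}\big)\ge c\,\E[H_{Y_p}]
\end{equation}
for every estimator $\hat\Theta_{Y_p}$. Taking $\hat\Theta_{Y_p}=\opt{Y_p}$ proves Part~1.

For Part~2, we have $H_{Y_p}\ge|Y_p|/(N+1)$, because $N_s\le N$. The route has length $|X_1-X_2|+|X_1'-X_2'|$, and redrawing empty routes can only increase the mean length. Since $|X_1-X_2|\le p$, and $\E[X\mid U]=pU$ by \eqref{eq:mixture},
\[
\E|Y_p|\ge2\,\E|X_1-X_2|\ge\frac2p\,\E\big[(X_1-X_2)^2\big]=\frac4p\var(X)\ge\frac4p\var(pU)=\frac p{2\alpha+1}.
\]
Part~2 now follows from \eqref{eq:average}.
\end{proof}

\medskip

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
By \eqref{eq:average}, it suffices to bound $\E[H_{Y_p}]$. Let $q_s=\Prob(s\in Y_p)$. The count $N_s$ is $\mathrm{Binomial}(N,q_s)$ and is independent of $Y_p$, so
\[
\E[H_{Y_p}]=\sum_{s\in\mathcal S_p}q_s\,\E\Big[\frac1{1+N_s}\Big].
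\]

For the upper bound, each summand equals $q_s\int_0^1(1-q_s+q_st)^N\,dt\le1/(N+1)$; this is the calculation of \citet{chao}, also used by \citet{yan}. There are $4p(p+1)\le8p^2$ segments, so $N\,\E[H_{Y_p}]\le8p^2$. Moreover, $H_{Y_p}\le|Y_p|\le2p$. Together these give $(p+N)\,\E[H_{Y_p}]\le10p^2$.

For the lower bound, the density of $U$ is at least $d$ on $(0,1)$, because $\alpha\le1$. In particular $d\le1$, and
\[
\Prob(X=k)\ge d\int_0^1\binom pk u^k(1-u)^{p-k}\,du=\frac d{p+1},\qquad0\le k\le p.
\]
The eastbound segment $s=(i,j)\to(i+1,j)$ is used exactly when $X_1\le i<X_2$ and the horizontal leg lies in row $j$. That row is $X_1'$ or $X_2'$ according to a fair coin, so it has the law of $X$ and is independent of $(X_1,X_2)$. Redrawing empty routes can only increase $q_s$. Therefore
\[
q_s\ge r_s:=\frac{d^3(i+1)(p-i)}{(p+1)^3}.
\]
Each $r_s$ is at most $1/p$. Since $\sum_{i=0}^{p-1}(i+1)(p-i)=p(p+1)(p+2)/6$ and there are $p+1$ rows, the $r_s$ sum to at least $d^3p/6$. By Jensen's inequality and the monotonicity of $q\mapsto q/(1+Nq)$,
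\[
\E[H_{Y_p}]\ge\sum_{s\in\mathcal S_p}\frac{q_s}{1+Nq_s}\ge\sum_{s\text{ eastbound}}\frac{r_s}{1+Nr_s}\ge\frac{d^3p/6}{1+N/p}=\frac{d^3}6\cdot\frac{p^2}{p+N}.\qedhere
\]
\end{proof}

\end{document}
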